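# The bandwidth ratio governs the bias order of skewed kernel quantile estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sayah and Almi lowered the bias of the kernel quantile estimator to fourth order by a convex combination of three of its tangent lines. We determine how far this method can go. The kernel is a fixed symmetric Lipschitz density with compact support. The number of lines and their positions, weights and bandwidths are arbitrary but not random. The decisive quantity is the ratio $B$ of the largest to the smallest bandwidth. For kernels of kurtosis at most $4$ there is an explicit threshold $B_0$, about $3.136$ for the Epanechnikov kernel, such that the highest possible order is $4$ below it, $6$ at it, and at least $8$ above it. For every kernel considered, the highest order lies between two constant multiples of $B$. For large $B$ and bandwidths at least $n^{-1/2}$, the best gain in mean squared error over the sample quantile, uniformly on a class of infinitely smooth quantile functions, is $n^{-1-\Theta(1/B)}$. For a unimodal kernel we also characterize the symmetric higher-order kernels that the method can approximate. Two bandwidths suffice for all of them, and they include the classical optimal kernels of every order.

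**Keywords:** bias reduction; quantile function; skewing; higher-order kernels; moment problem

**Mathematics Subject Classification:** 62G05, 62G20, 44A60

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution function $F$ and quantile function $Q=F^{-1}$, and fix $0<p<1$. The simplest estimator of $Q(p)$ is the sample quantile $Q_n(p)=X_{(\lceil np\rceil)}$. It is efficient to first order, but Reiss [1] showed that averaging order statistics improves it at second order.

Given a symmetric density $k$ with distribution function $K$, the kernel quantile estimator of Parzen [2] is

$$\tilde Q_h(u)=\frac1h\int_0^1Q_n(x)\,k\Big(\frac{u-x}h\Big)dx .$$

Write $\mu_j=\int t^jk$, $\psi(k)=2\int tkK$ and $\rho(k)=\int k^2$. By Falk [3] and Sheather and Marron [4],

$$AMSE\big(\tilde Q_h(p)\big)=\frac{p(1-p)}nQ'(p)^2-\frac hnQ'(p)^2\psi(k)+\frac{h^4}4Q''(p)^2\mu_2^2 .$$

The best bandwidth gains a term of order $n^{-4/3}$ over the sample quantile. Bias of any higher order is available from kernels with negative values [3, 5], or from combinations of bandwidths with negative weights [6].

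Skewing uses only a nonnegative kernel and nonnegative weights. One fits lines at points near the target, evaluates them at the target, and averages. Choi and Hall [7] introduced the idea for regression, Cheng et al. [8] applied it to locally parametric density estimators, and Kim et al. [9] applied it to tangent lines of a kernel density estimator. For quantiles, Sayah and Almi [10] averaged the tangent lines of $\tilde Q_h$ at $p$ and $p\pm\varphi h$, with weights proportional to $1,\alpha,\alpha$. With $\varphi^2=(1+2\alpha)\mu_2/(2\alpha)$, the smoothing bias has order $h^4$. The gain then has order $n^{-8/7}$, provided their variance constant $U(\alpha)$ is positive.

These constructions from lines stop at order four. We know of no published result that says whether they must, or what the convexity of the weights costs. The aim of this paper is to answer both questions.

Theorem 2.1 shows that, for the usual kernels, no number of extra lines improves the order in [10] until the ratio of the bandwidths reaches an explicit threshold. Theorem 2.2 shows that the best order grows linearly with this ratio, and gives corresponding bounds on the mean squared error. Theorem 2.3 describes exactly which symmetric kernels skewing can approximate. It is an analogue of the description by Sidorenko and Riedel [11] of the kernels produced by local polynomial fits with nonnegative weights.

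Section 2 contains the results and their proofs. Section 3 gives the constants for four common kernels, and Section 4 concludes.

## 2. Main results

Throughout, $k$ is a symmetric probability density that is Lipschitz on $\mathbb R$ and vanishes outside $[-1,1]$. The variable $Z$ has density $k$. We put $k_b(x)=k(x/b)/b$ and $\kappa=\mu_4/\mu_2^2$.

A *rule* is a finitely supported probability measure $\omega$ on pairs $(b,l)\in(0,\infty)\times\mathbb R$. Its *ratio* is $\max b/\min b$ over the support. It defines the estimator

$$\hat Q_{\omega,h}(p)=\int\Big[\tilde Q_{bh}(p+lh)-lh\,\tilde Q_{bh}'(p+lh)\Big]d\omega(b,l).\tag{2.1}$$

The estimator of [10] has $b=1$ and $l\in\{0,\pm\varphi\}$. We always require the windows $[p+(l-b)h,\,p+(l+b)h]$ to lie in $[0,1]$. Then

$$\hat Q_{\omega,h}(p)=\int Q_n(p+hx)L_\omega(x)\,dx,\qquad L_\omega=\int L_{b,l}\,d\omega,\qquad L_{b,l}(x)=k_b(x-l)+l\,k_b'(x-l).$$

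For locally Lipschitz $f$, integration by parts gives

$$\Lambda_{b,l}f:=\int fL_{b,l}=E\big[f(l+bZ)-lf'(l+bZ)\big].\tag{2.2}$$

In particular,

$$\Lambda_{b,l}\,x^j=\sum_{i=0}^j\binom ji(1-i)\,l^ib^{j-i}\mu_{j-i}.\tag{2.3}$$

We write $\Lambda_\omega f=\int fL_\omega$ and $m_j(L)=\int x^jL$. Thus $m_0(L_\omega)=1$ and $m_1(L_\omega)=0$. The *order* of a kernel $L$ with $m_0(L)=1$ is the least $j\ge1$ with $m_j(L)\ne0$, and the order of $\omega$ is that of $L_\omega$. The variance constant of $L$ is

$$U(L)=\frac12\iint|x-y|L(x)L(y)\,dx\,dy=\int K_L(1-K_L)=\frac1{2\pi}\int\frac{1-|\hat L(t)|^2}{t^2}\,dt,\tag{2.4}$$

where $K_L(x)=\int_{-\infty}^xL$ and $\hat L$ is the Fourier transform. Note that $U(k)=\psi(k)$.

We study two quantities. The first is

$$R(B)=\sup\{\text{order of }\omega:\ \omega\text{ has ratio at most }B\}.$$

For the second, let $\mathcal Q$ be the class of $Q\in C^\infty[0,1]$ with $|Q'-1|\le\frac12$ and $|Q^{(j)}|\le\frac12$ for all $j\ge2$. The best guaranteed gain is

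$$\Gamma_n(B)=\sup_{\omega,h}\ \inf_{Q\in\mathcal Q}\Big[MSE\big(Q_n(p)\big)-MSE\big(\hat Q_{\omega,h}(p)\big)\Big].$$

The supremum runs over all rules of ratio at most $B$ and all $h$ such that every bandwidth $bh$ is at least $n^{-1/2}$. This last restriction corresponds to the assumption $nh^2\to\infty$ in [10]. The rule may change with $n$.

We first record the expansion for a fixed rule. It is of a standard type [3, 4], but we need its proof later.

**Proposition 2.1.** *Let $\omega$ have order at least $r\ge4$. Suppose that $Q$ is $C^r$ near $p$ and $EX_1^2<\infty$. If $h\to0$ and $nh^2\to\infty$, then*

$$MSE\big(\hat Q_{\omega,h}(p)\big)=MSE\big(Q_n(p)\big)-\frac hnQ'(p)^2U(L_\omega)+h^{2r}\Big(\frac{m_r(L_\omega)Q^{(r)}(p)}{r!}\Big)^2+o\Big(\frac hn+h^{2r}\Big).$$

*The expansion is uniform on $\mathcal Q$. If $\omega$ has ratio at most $B$ and $U(L_\omega)>0$, then $\Gamma_n(B)\ge c\,n^{-2r/(2r-1)}$ for some $c>0$ and all large $n$.*

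*Proof.* Write $Q_n(u)=Q(V_u)$, where $V_u$ is a uniform order statistic. Uniformly in $u,v\in(0,1]$,

$$E(V_u-u)=O(n^{-1}),\quad E(V_u-u)(V_v-v)=\frac{u\wedge v-uv}n+O(n^{-2}),\quad E(V_u-u)^4=O(n^{-2}).$$

Put $e_n=Q_n-Q$ and $\sigma(u,v)=Q'(u)Q'(v)(u\wedge v-uv)$. Taylor's formula gives

$$Ee_n(u)=O(n^{-1}),\qquad Ee_n(u)e_n(v)=n^{-1}\sigma(u,v)+O(n^{-3/2}),\tag{2.5}$$

uniformly in $u,v$ and $Q\in\mathcal Q$. Under the local assumption, (2.5) still holds for $u,v$ near $p$. Indeed $\int Q^2<\infty$, and the density of $V_u$ is exponentially small away from $u$.

The error of the estimator is $\beta+S$, where

$$\beta=\int Q(p+hx)L_\omega(x)\,dx-Q(p),\qquad S=\int e_n(p+hx)L_\omega(x)\,dx.\tag{2.6}$$

Here $\beta=h^rm_r(L_\omega)Q^{(r)}(p)/r!+o(h^r)$ and $ES=O(1/n)$. Also, for a constant $a$ depending on $Q$,

$$\sigma(p+hx,p+hy)=\sigma(p,p)+ah(x+y)-\tfrac12hQ'(p)^2|x-y|+O(h^2).$$

Integrating against $L_\omega(x)L_\omega(y)$ gives $ES^2=Ee_n(p)^2-\frac hnQ'(p)^2U(L_\omega)+o(h/n)$. This proves the expansion. For the last claim, take $h$ to be a small multiple of $n^{-1/(2r-1)}$. □

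All our impossibility results come from the next lemma. Its first conclusion is the usual duality argument of moment theory [12].

**Lemma 2.1.** *Let $P$ be an even polynomial of degree $d$ with $P(0)=0$ and $\Lambda_{b,l}P>0$ for all $(b,l)\in[1,B]\times\mathbb R$. Then $R(B)\le d$ and $\Gamma_n(B)\le Cn^{-2d/(2d-1)}$, with $C$ independent of $n$.*

*Proof.* By rescaling $\omega$ and $h$ we may assume $\min b=1$. Then $\Lambda_\omega P>0=P(0)$, so the order is at most $d$.

Below, $c$ and $C$ are positive constants independent of $\omega$, $h$ and $n$. By (2.3), $\Lambda_{b,l}P$ is a polynomial of degree $d$ in $l$ whose leading coefficient does not depend on $b$. Hence $\Lambda_{b,l}P\ge c(1+|l|)^d$ on $[1,B]\times\mathbb R$.

Put $t=\int(1+|l|)\,d\omega$. The window condition gives $h\le ht\le1$. Jensen's inequality gives $\Lambda_\omega P\ge ct^d$, so $|m_j(L_\omega)|\ge ct^d$ for some $j$ with $2\le j\le d$. Take

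$$Q(u)=u+\frac{(u-p)^j}{2\cdot j!},$$

which belongs to $\mathcal Q$. In (2.6) we then have $|\beta|\ge c(ht)^d$.

Since $\int|L_\omega|\le Ct$, (2.5) gives $|ES|\le Ct/n$. Therefore

$$\beta^2+2\beta ES\ge\tfrac12\beta^2-Ct^2/n^2 .$$

The function $f(x)=\sigma(p+hx,p)$ has Lipschitz constant at most $Ch$, so (2.2) gives $|\Lambda_\omega f-f(0)|\le Cht$. By (2.5) again,

$$ES^2-Ee_n(p)^2\ge2E\big[(S-e_n(p))\,e_n(p)\big]\ge-Cht/n-Ctn^{-3/2}.$$

As $h\ge n^{-1/2}$, both $tn^{-3/2}$ and $t^2/n^2$ are at most $ht/n$. The gain at this $Q$ is thus at most $C\,ht/n-c(ht)^{2d}$. Maximizing over $ht$ completes the proof. □

The first theorem locates the exact point at which order four can be passed. Its kurtosis condition holds for the usual kernels (see Table 1).

**Theorem 2.1.** *Assume $\kappa\le4$, and put*

$$y=1+\sqrt{3-\kappa/3},\qquad B_0=\sqrt{6(1+y)/\kappa}.$$

*(i) If $1\le B<B_0$, then $R(B)=4$ and $\Gamma_n(B)\le Cn^{-8/7}$, with $C$ independent of $n$.*

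*(ii) $R(B_0)=6$. Order six is attained by the rule $\omega_0$ with weight $w_0$ at $(B_0,0)$ and weight $(1-w_0)/2$ at each of $(1,\pm\varphi_0)$, where*

$$\varphi_0=\sqrt{\mu_2y},\qquad w_0=\frac{y-1}{B_0^2+y-1}.$$

*(iii) If $B>B_0$, then $R(B)\ge8$.*

*Proof.* Let $P_\lambda(x)=\lambda x^2/\mu_2-x^4/\mu_2^2$. With $a=\lambda/b^2$ and $z=l^2/(\mu_2b^2)$, formula (2.3) gives

$$\Lambda_{b,l}P_\lambda=b^4q_a(z),\qquad q_a(z)=3z^2-(a-6)z+a-\kappa .$$

Put $a_0=6(1+y)=\kappa B_0^2$. Then $a_0-\kappa=3y^2$, so $q_{a_0}(z)=3(z-y)^2$.

We claim that $q_a>0$ on $[0,\infty)$ when $\kappa<a<a_0$. For $a\le6$ this is clear from the coefficients. For $6\le a<a_0$ the discriminant $(a-6)^2-12(a-\kappa)$ is negative, because it is convex in $a$, negative at $6$ and zero at $a_0$.

(i) Choose $\lambda\in(\kappa B^2,a_0)$. Then $a\in(\kappa,a_0)$ for all $b\in[1,B]$, and Lemma 2.1 applies with $d=4$. The rule of [10] attains order four.

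(ii) Take $\lambda=a_0$. On $[1,B_0]\times\mathbb R$ we have $\Lambda_{b,l}P_\lambda\ge0$, with equality only at $(B_0,0)$ and $(1,\pm\varphi_0)$. So a rule with $b\in[1,B_0]$ has $m_2=m_4=0$ exactly when it is carried by these three points and has $m_2=0$. If $w$ is the weight at $(B_0,0)$, the last condition reads $wB_0^2=(1-w)(y-1)$, that is, $w=w_0$. The odd moments of $\omega_0$ vanish by symmetry, so its order is at least six.

For every such rule, (2.3) and the inequality $\mu_2\mu_6\ge\mu_4^2$ give

$$\frac{m_6}{\mu_2^3}\ge w_0\kappa^2B_0^6-(1-w_0)(15\kappa y+45y^2+5y^3)=(1-w_0)(76y^3-99y^2-126y-36).$$

The equality uses $\kappa=6+6y-3y^2$. Since $\kappa\le4$, we have $y>2.2$, and there the cubic is positive. Hence $m_6>0$ and $R(B_0)=6$.

(iii) Let $\eta_l$ put mass $\frac12$ at each of $(1,\pm l)$. Consider the measure

$$w\,\delta_{(\sqrt s,0)}+(1-w)\,\eta_{\varphi_0}+\theta\tau^3\,\eta_{1/\sqrt\tau}.\tag{2.7}$$

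Its moments $m_2,m_4,m_6$ are polynomials in $(w,s,\theta,\tau)$. At $\tau=0$, the equations $m_2=m_4=m_6=0$ are equivalent to

$$ws-(1-w)(y-1)=0,\qquad ws(\kappa s-a_0)=0,\qquad \bar m_6(w,s)-5\theta=0,$$

where $\bar m_6$ is the sixth moment of the first two terms. One solution is $(w_0,B_0^2,\theta_0)$, and $\theta_0>0$ by (ii). The Jacobian in $(w,s,\theta)$ is nonsingular there. The implicit function theorem therefore gives solutions for small $\tau>0$ that converge to this one. After normalization they are rules of order at least eight, and their ratio tends to $B_0$. □

For higher orders it is convenient to use a continuous distribution of shifts and to discretize afterwards. For even $r$ put $\|L\|_r=\int(1+x^r)|L|$. By (2.4), $U$ is continuous in this norm.

**Lemma 2.2.** *Let $\omega$ be a probability measure that involves finitely many values of $b$, is symmetric in $l$, and has all moments. For every even $r$ there are symmetric rules $\omega'$, supported in the support of $\omega$, with the same $m_0,\dots,m_r$ and with $\|L_{\omega'}-L_\omega\|_r$ arbitrarily small.*

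*Proof.* We use Tchakaloff's theorem in the form of [13, Corollary 2]: a finite measure concentrated on a set can be replaced by finitely many atoms in that set, without changing the integrals of finitely many given integrable functions.

Fix $b$. The map $l\mapsto L_{b,l}$ is continuous in $\|\cdot\|_r$, and $\|L_{b,l}\|_r\le C(1+l^{r+2})$. Cut $[-M,M]$ into short intervals, and take its complement as one more cell. In each cell apply the theorem to $1,l,\dots,l^{r+2}$. By (2.3) the moments are unchanged. The outer cell contributes an error of at most $2C\int_{|l|>M}(1+l^{r+2})\,d\omega$, which is small for large $M$. The other cells contribute a small error by uniform continuity. Finally, symmetrize in $l$. □

**Theorem 2.2.** *There are constants $c,C>0$, depending only on $k$, such that*

$$cB\le R(B)\le CB\qquad\text{for all }B\ge1 .$$

*Moreover, for each $B\ge C$ and all large $n$,*

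$$n^{-1-C/B}\le\Gamma_n(B)\le n^{-1-c/B}.$$

*Proof.* **Upper bounds.** Put $A=\|k\|_\infty+\|k'\|_\infty$. On the support of $L_{b,l}$ we have $|l|\le|x|+b$. Hence

$$|L_{b,l}(x)|\le A(1+|x|)\qquad\text{for all }b\ge1\text{ and all }l.\tag{2.8}$$

Let $m$ be the least odd integer with $m\ge60AB$. Put $d=4m$ and $\eta=6B/m$, so that $\eta\le1/(10A)\le1$. With $T_m$ the Chebyshev polynomial, define the Jackson-type polynomial

$$D(x)=\Big(\frac\eta x\,T_m\Big(\frac x{6B}\Big)\Big)^4 .$$

It is even, has degree $d-4$, and satisfies $D(0)=1$. We have $|T_m(u)|\le\min(1,m|u|)$ for $|u|\le1$, and $|T_m(u)|\le|2u|^m$ for $|u|\ge1$. Thus

$$0\le D(x)\le\min\big(1,\eta^4/x^4\big)\,\max\big(1,|x|/(3B)\big)^d .$$

If $1\le b\le B$, then $|x|/(3B)\le\max(1,|l|/(2B))$ on the support of $L_{b,l}$. Also $\int(1+|x|)\min(1,\eta^4/x^4)\,dx\le5\eta$. So (2.8) gives

$$|\Lambda_{b,l}D|\le\tfrac12+\tfrac12\big(l/(2B)\big)^d .$$

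In (2.3) with $j=d$, every term with $i\ge1$ is nonpositive. Therefore

$$\Lambda_{b,l}\big(x/(2B)\big)^d\le2^{-d}-(d-1)\big(l/(2B)\big)^d .$$

The polynomial $P(x)=1-D(x)-(x/(2B))^d$ thus satisfies $P(0)=0$ and

$$\Lambda_{b,l}P\ge\tfrac12-2^{-d}+\big(d-\tfrac32\big)\big(l/(2B)\big)^d>0 .$$

Since $d\le240AB+8$, Lemma 2.1 gives both upper bounds.

**Lower bounds.** We prove that there is $\varepsilon>0$, depending only on $k$, with the following property.

*For every even $r\ge4$ there is a rule with all $b\in[\varepsilon,2r]$, order greater than $r$, and $U>0$.*

This suffices. For $B\ge8/\varepsilon$, take the largest even $r\le\varepsilon B/2$ and apply Proposition 2.1. For smaller $B$, use $R(B)\ge4$. All constants below depend only on $k$, and all polynomials have degree at most $r$.

*Step 1: a weighted norm.* Put

$$g(x)=E\Big[|Z|\,e^{-x^2/(2rZ^2)}\Big]\le1,\qquad\|f\|=\int|f|\,g .$$

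Freud's inequality ([14]; see [15, Theorem 1]) states that

$$\int|f'|e^{-x^2/2}\,dx\le C_0\sqrt{\deg f}\int|f|e^{-x^2/2}\,dx$$

for all polynomials $f$, with an absolute constant $C_0$. Let $z_0>0$ be a median of $|Z|$. The function $z\mapsto ze^{-x^2/(2rz^2)}$ is increasing on $(0,\infty)$, so the event $|Z|\ge z_0$ contributes at least half of $g(x)$. Applying the rescaled inequality on this event gives $\|f'\|\le(2C_0/z_0)\|f\|$.

On $[-1,1]$, $g$ is bounded below by a positive constant independent of $r$, and $|f|\le\int_{-1}^1(|f|+|f'|)$. Hence

$$\|f'\|+\max_{|x|\le1}|f(x)|\le C\|f\|.\tag{2.9}$$

In particular, we can fix $\delta\in(0,1)$ such that $\int_{-\delta}^\delta|f|g\le\frac18\|f\|$ for all these polynomials.

*Step 2: the large bandwidths.* Let $\xi$ follow the $r$-point Gauss quadrature law for a standard normal variable $N$, with $\xi$ and $N$ independent of $Z$. Its moments agree with those of $N$ up to order $2r-1$, and its values are the zeros of the Hermite polynomial $He_r$. They satisfy $\sqrt{2/r}\le|\xi|\le2\sqrt r$. The lower bound holds because $He_r(x)/He_r(0)=1-rx^2/2+\cdots$, so the inverse squares of the positive zeros sum to $r/2$. The upper bound holds because the zeros are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{r-1}$.

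We give total weight $w=\theta\sqrt{2\pi/r}$ to the law of $(\sqrt r|\xi|,0)$, where $\theta>0$ will be small. These bandwidths lie in $[\sqrt2,2r]$. On a polynomial $P$ this part contributes $wEP(Y)$, with $Y=\sqrt r\,NZ$. The remaining part must therefore reproduce

$$\Phi(P)=P(0)-wEP(Y).$$

For an even polynomial $G$, define the even polynomial $f_G$ by

$$G(x)-xG'(x)=G(0)+x^2f_G(x),\qquad\text{equivalently}\qquad G(x)=G(0)-x\int_0^xf_G .$$

Gaussian integration by parts gives $wE[Yf(Y)]=\theta\int f'g$ for every polynomial $f$. Consequently

$$\Phi(G)=(1-w)G(0)+\theta\int f_G\,g .\tag{2.10}$$

*Step 3: the effect of the small bandwidth.* Write $f=f_G$. Differentiation gives $G''=-2f-xf'$ and

$$f_{G''}(x)=f''(x)+\frac2{x^2}\int_0^xuf''(u)\,du=f''(x)+\frac{2\big(xf'(x)-f(x)+f(0)\big)}{x^2}.$$

Use the first form for $|x|\le1$ and the second for $|x|>1$. With (2.9), this yields $|G''(0)|+\|f_{G''}\|\le C_1\|f_G\|$. When $\theta,w\le1$, induction and (2.10) give $|\Phi(G^{(2j)})|\le C_1^j\|f_G\|$ for $j\ge1$.

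Now let $P$ be even and put $G(x)=EP(x+\varepsilon Z)$. This defines a bijection of the even polynomials, with inverse

$$P=\sum_{j\ge0}c_j\varepsilon^{2j}G^{(2j)},\qquad\text{where}\quad\sum_{j\ge0}c_jz^{2j}=\frac1{Ee^{zZ}}.$$

On the complex unit disc, $|Ee^{zZ}-1|\le\cosh1-1<\frac23$. So $|c_j|\le3$ by Cauchy's estimate. It follows that $\Phi(P)-\Phi(G)$ is a linear functional of $f_G$, and that

$$|\Phi(P)-\Phi(G)|\le6C_1\varepsilon^2\|f_G\|\le\tfrac18\theta\|f_G\|$$

once $\varepsilon$ is small in terms of $\theta$.

*Step 4: the shifts.* By Step 3 and the choice of $\delta$, the linear functional

$$f_G\longmapsto\theta\int_{-\delta}^\delta f_G\,g+\Phi(P)-\Phi(G)$$

is bounded in absolute value by $\frac14\theta\|f_G\|\le\theta\int_{|x|>\delta}|f_G|\,g$. By the Hahn–Banach theorem it equals $\int_{|x|>\delta}f_G\,\chi g$ for some measurable $\chi$ with $|\chi|\le\theta$. We may take $\chi$ even. Put $v=(\theta+\chi)\,g\,1_{\{|x|>\delta\}}$. Then $0\le v\le2\theta g$, and (2.10) gives

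$$\Phi(P)=(1-w)G(0)+\int f_G\,v .$$

The measure $\nu_1(dl)=v(l)l^{-2}dl$ has mass at most $4\theta/\delta$ and has all moments. For small $\theta$ we can add an atom at $0$ to obtain a positive measure $\nu$ of mass $1-w$. Since $\Lambda_{\varepsilon,l}P=G(0)+l^2f_G(l)$, we get $\int\Lambda_{\varepsilon,l}P\,d\nu(l)=\Phi(P)$.

Let $\omega$ be the sum of $\delta_\varepsilon\otimes\nu$ and the part from Step 2. It is a probability measure, and $\Lambda_\omega P=P(0)$ for all even $P$ of degree at most $r$. Its odd moments vanish by symmetry.

*Step 5: the variance constant.* Put $H(x)=\int_x^\infty L_\omega$. By (2.4) and symmetry,

$$U(L_\omega)=\Lambda_\omega|x|-2\int_0^\infty H^2 .$$

By (2.2), $\Lambda_{b,l}|x|=bE\big[|Z|\,1_{\{b|Z|>|l|\}}\big]\ge0$. Hölder's inequality gives $E|\xi|\ge(E\xi^2)^{3/2}(E\xi^4)^{-1/2}=3^{-1/2}$. Hence

$$\Lambda_\omega|x|\ge w\sqrt{r/3}\,E|Z|\ge\theta E|Z| .$$

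Split $H=H_1+H_2+H_3$ according to the large bandwidths, the atom at $0$, and $\nu_1$. Then $\int_0^\infty H_1^2\le w^2\sqrt r\le2\pi\theta^2$ and $\int_0^\infty H_2^2\le\varepsilon$. Also $H_3=k_\varepsilon*u$, where $u(x)=\nu_1((x,\infty))-v(x)/x$. For $x\ge-\delta$ we have $|u(x)|\le2\theta/\max(x,\delta)$. So, for $\varepsilon\le\delta$,

$$\int_0^\infty H_3^2\le\int_{-\delta}^\infty u^2\le12\theta^2/\delta .$$

Altogether,

$$U(L_\omega)\ge\theta E|Z|-6\big(2\pi\theta^2+\varepsilon+12\theta^2/\delta\big).$$

This is positive if we choose first $\theta$ and then $\varepsilon$ small, independently of $r$. Lemma 2.2 replaces $\omega$ by a finite rule with the required properties. □

We now leave the ratio free and ask whether convexity costs anything in the constants. For even $r\ge4$, let $\mathcal K_r$ be the set of even kernels $L$ of order at least $r$ with $\|L\|_r<\infty$. Put

$$M_L(x)=\int_0^xuL(u)\,du .$$

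For $a\ge0$, let $J$ be the Jacobi polynomial $P_{r-1}^{(a,a)}$, normalized by $J'(0)=1$. Define

$$L^{r,a}(x)=c_{r,a}\,(1-x^2)^a\,\frac{J(x)}x\,1_{\{|x|\le1\}},$$

with $c_{r,a}$ chosen to give integral one. The cases $a=0$ and $a=1$ are the minimum variance kernels and the optimal kernels of Gasser, Müller and Mammitzsch [5].

**Lemma 2.3.** *The kernel $L^{r,a}$ belongs to $\mathcal K_r$, and $M_{L^{r,a}}(x)\ge c\min(x^2,1)$ for some $c>0$ and all $x>0$.*

*Proof.* The moments of orders $1,\dots,r-1$ vanish by orthogonality. The polynomial $J(x)/x$ has degree $r-2$ and equals $1$ at $0$. Hence

$$\int_{-1}^1(1-x^2)^a\,J/x=\int_{-1}^1(1-x^2)^a\,(J/x)^2>0,$$

and so $L^{r,a}(0)=c_{r,a}>0$.

We now use Sonin's argument [16, §7.31]. Put $V=(1-x^2)^{a+1}J'$ and $\lambda=(r-1)(r+2a)$. The Jacobi equation reads $V'=-\lambda(1-x^2)^aJ$, so $M_{L^{r,a}}=c_{r,a}(1-V)/\lambda$ on $[0,1]$. The function $V^2+\lambda(1-x^2)^{2a+1}J^2$ equals $1$ at $0$, and its derivative is $-2(2a+1)\lambda x(1-x^2)^{2a}J^2$. Thus $V<1$ on $(0,1]$. So $M_{L^{r,a}}$ is positive on $(0,1]$, constant on $[1,\infty)$, and asymptotic to $c_{r,a}x^2/2$ at $0$. □

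Call a rule *simple* if it is symmetric in $l$, uses at most two bandwidths, and, when it uses two, uses the larger one only with $l=0$.

**Theorem 2.3.** *Assume that $k$ is nonincreasing on $[0,1]$. Let $r\ge4$ be even and $L\in\mathcal K_r$. The following are equivalent.*

*(i) $M_L(x)\ge0$ for all $x>0$.*

*(ii) $L$ is a limit in $L^1(\mathbb R)$ of kernels $L_\omega$ of rules.*

*(iii) $L$ is a limit in $\|\cdot\|_r$ of kernels $L_\omega$ of simple rules of order at least $r$.*

*Proof.* Clearly (iii) implies (ii).

*(ii) implies (i).* Fix $x>0$ and let $f(u)=|u|1_{\{|u|\le x\}}$. Since $f$ is bounded and $\int fL=2M_L(x)$, it suffices to show $\int fL_{b,l}\ge0$. This integral equals $\gamma(l)-l\gamma'(l)$, where $\gamma=f*k_b$ is even, nonnegative and $C^1$. So we must show that $\gamma(l)/l$ is nonincreasing on $(0,\infty)$.

The density $k_b$ is a mixture of uniform densities on intervals $[-a,a]$, so it is enough to treat one of these. Then $\gamma$ is continuous, and there are three cases.

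- If $l+a\le x$, then $2a\gamma(l)$ equals $l^2+a^2$ for $l\le a$ and $2al$ for $l\ge a$.
- If $|l-a|\le x\le l+a$, then $4a\gamma(l)=x^2-(l-a)|l-a|$, which is nonnegative and decreasing.
- If $x<|l-a|$, then $\gamma$ is locally constant and nonnegative.

In each case $\gamma(l)/l$ is nonincreasing.

*(i) implies (iii).* Mixing $L$ with a small proportion of $L^{r,0}$, we may assume by Lemma 2.3 that $M_L(x)\ge c\min(x^2,1)$. Next, truncate $L$ to $[-a,a]$ and restore its moments of orders $0,2,\dots,r-2$ by adding an even polynomial of degree at most $r-2$ on $[-1,1]$. As $a\to\infty$, this changes $L$ by $o(1)$ in $\|\cdot\|_r$ and changes $M_L(x)$ by $o(1)\min(x^2,1)$. After decreasing $c$, we may therefore also assume that $L$ vanishes outside $[-a,a]$, with $a\ge1$.

For $B>a$ put $w=M_L(a)/(BM_k(1))$ and $L_1=L-wk_B$. Then

$$M_{L_1}(x)=M_L(x)-M_L(a)\,\frac{M_k(x/B)}{M_k(1)} .$$

This is nonnegative for $x\ge a$ and zero for $x\ge B$. Since $M_k(x/B)=O(x^2/B^2)$, we can fix $B$ so large that $M_{L_1}(x)\ge\frac c2\min(x^2,1)$ on $[0,a]$. Define

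$$\nu(l)=M_{L_1}(|l|)/l^2\ge0 .$$

For $f\in C^1$ we have $(f-lf')/l^2=-(f/l)'$. Also $M_{L_1}(l)/l\to0$ as $l\downarrow0$. Integration by parts on each half-line gives

$$\int\big(f(l)-lf'(l)\big)\,\nu(l)\,dl=\int fL_1 .$$

The case $f=1$ shows that $\nu$ has mass $1-w$. Thus $\omega=w\delta_{(B,0)}+\delta_\varepsilon\otimes\nu$ is a probability measure. Applying the identity to $f*k_\varepsilon$ shows that

$$L_\omega=wk_B+k_\varepsilon*L_1 .$$

As $\varepsilon\to0$, this tends to $L$ in $\|\cdot\|_r$, and its moments of orders $2,\dots,r-2$ are $O(\varepsilon^2)$.

To cancel them, add to $\nu$ an even polynomial $q$ of degree at most $r-2$ on $[-1,1]$. The resulting change in $(m_0,m_2,\dots,m_{r-2})$ is linear in $q$. By (2.3), this linear map tends to the invertible map $q\mapsto\big((1-j)\int_{-1}^1l^jq\big)_{j=0,2,\dots,r-2}$. Hence some $q=O(\varepsilon^2)$ cancels these moments and preserves the mass. The density stays nonnegative because $\nu\ge c/2$ on $[-1,1]$. The kernel changes by $O(\varepsilon)$, because $\|L_{\varepsilon,l}\|_r=O(1/\varepsilon)$ for $|l|\le1$. Lemma 2.2 completes the proof. □

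To compare kernels without the degeneracy $m_r=0$, one can use the worst-case bias. By Parseval's identity, the largest squared smoothing bias of $L\in\mathcal K_r$ under a constraint $\int(Q^{(r)})^2\le M^2$ is $M^2h^{2r-1}W(L)$, where

$$W(L)=\frac1{2\pi}\int\big(1-\hat L(t)\big)^2t^{-2r}\,dt .$$

The variance gain minus this squared bias is proportional to $U(L)-\lambda W(L)$, with $\lambda=nM^2h^{2r-2}/Q'(p)^2$.

**Corollary 2.1.** *Under the assumptions of Theorem 2.3, let $L$ be one of the kernels $L^{r,a}$, or any kernel in $\mathcal K_r$ whose Fourier transform is nonincreasing on $[0,\infty)$. Then there are simple rules of order at least $r$ whose constants $U$, $m_r$ and $W$ converge to those of $L$. Moreover, for every $\lambda>0$,*

$$\sup_{\omega\text{ simple},\ L_\omega\in\mathcal K_r}\big[U(L_\omega)-\lambda W(L_\omega)\big]=\max_{L\in\mathcal K_r}\big[U(L)-\lambda W(L)\big].$$

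*Proof.* For $L_1,L_2\in\mathcal K_r$ we have $|\hat L_1-\hat L_2|\le\|L_1-L_2\|_r\min(1,t^r)$. So $W$ is continuous in $\|\cdot\|_r$, as are $U$ and $m_r$. It remains to check condition (i).

For $L^{r,a}$ this is Lemma 2.3. If $\hat L$ is nonincreasing, then $-\hat L'$ is nonnegative and integrable on $(0,\infty)$. Fourier inversion for $uL(u)$ then gives

$$M_L(x)=\frac1\pi\int_0^\infty\big(-\hat L'(t)\big)\frac{1-\cos tx}t\,dt\ge0 .$$

Finally, as in Watson and Leadbetter [17], we maximize the Fourier integrand of $U-\lambda W$ at each $t$. The maximizer is $\hat L(t)=\lambda/(\lambda+t^{2r-2})$. This kernel decays exponentially, has order $2r-2\ge r$, and has a transform that is nonincreasing on $[0,\infty)$. The first part applies to it. □

## 3. Numerical illustration

A higher order improves the mean squared error only when $U>0$. We check this for the rules of Theorem 2.1.

The antiderivative of $L_{b,l}$ is $K(z)+(l/b)k(z)$, with $z=(x-l)/b$. Since $\int k(1-2K)=0$, (2.4) gives $U(L_{b,l})=b\psi(k)-l^2\rho(k)/b$. By (2.4) again, $U$ is concave. Therefore

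$$U(L_\omega)\ge\int\Big(b\,\psi(k)-\frac{l^2}b\,\rho(k)\Big)d\omega(b,l).\tag{3.1}$$

For the rule of [10], with any $\alpha>0$, the right side is $u_4=\psi(k)-\mu_2\rho(k)$. For $\omega_0$ it is

$$u_6=w_0B_0\,\psi(k)+(1-w_0)\big(\psi(k)-\varphi_0^2\rho(k)\big).$$

For the rules (2.7) it tends to $u_6$ as $\tau\to0$. Table 1 evaluates these closed formulas.

**Table 1.** Thresholds, sixth-order rules and lower bounds for $U$. The last two columns are rounded down.

| Kernel | $\mu_2$ | $\kappa$ | $\psi(k)$ | $\rho(k)$ | $B_0$ | $\varphi_0$ | $w_0$ | $u_4$ | $u_6$ |
|---|---|---|---|---|---|---|---|---|---|
| Epanechnikov | 1/5 | 15/7 | 9/35 | 3/5 | 3.136 | 0.709 | 0.133 | 0.137 | 0.069 |
| Biweight | 1/7 | 7/3 | 50/231 | 5/7 | 2.996 | 0.597 | 0.142 | 0.114 | 0.060 |
| Triangular | 1/6 | 12/5 | 7/30 | 2/3 | 2.951 | 0.643 | 0.146 | 0.122 | 0.063 |
| Triweight | 1/9 | 27/11 | 245/1287 | 350/429 | 2.915 | 0.525 | 0.148 | 0.099 | 0.053 |

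All the bounds are positive. For these four kernels, Proposition 2.1 and Theorem 2.1 therefore give, for large $n$,

$$\Gamma_n(B)\asymp n^{-8/7}\quad(B<B_0),\qquad\Gamma_n(B_0)\ge c\,n^{-12/11},\qquad\Gamma_n(B)\ge c\,n^{-16/15}\quad(B>B_0),$$

with constants depending on $B$. The sixth-order estimator has three terms, like that of [10]. For the Epanechnikov kernel it is approximately

$$0.133\,\tilde Q_{3.136h}(p)+0.433\sum_{\pm}\Big[\tilde Q_h(p\pm0.709h)\mp0.709h\,\tilde Q_h'(p\pm0.709h)\Big].$$

## 4. Conclusions

For the usual kernels, the order four and the rate $n^{-8/7}$ obtained by Sayah and Almi are the best that convex combinations of tangent lines can give with one bandwidth. This remains true for any bandwidths whose ratio stays below a fixed $B<B_0\approx3$. At $B_0$, widening the central term gives order six. In general, order $r$ requires a ratio proportional to $r$, and such a ratio is enough. When the ratio is free and the kernel is unimodal, two bandwidths approach the best symmetric signed kernel under the criterion of Corollary 2.1, so convexity costs nothing there.

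The impossibility results concern estimators of the form (2.1) with nonrandom rules, and they do not cover data-driven choices. The constants in Theorem 2.2 are not matched, and we do not know whether $R(B)/B$ converges.
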